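# Exact laws for dragon king avalanches in a self-organized quasi-critical network of stochastic neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks with slow adaptation show power law avalanches, sawtooth oscillations and very large events called dragon kings. We derive all three from the microscopic rules of one such network, with no moment closure. It has $N$ fully connected stochastic neurons and is restarted whenever it falls silent. Each neuron has its own gain, which follows Levina–Herrmann–Geisel dynamics with recovery time $\tau=N^{\alpha+o(1)}$.

For $0<\alpha<2/3$ and $N\to\infty$, ordinary avalanches obey the $-3/2$ law up to size $\tau$, within logarithmic factors. A gap separates them from the dragon kings, whose squared size has a shifted exponential law. A fraction of order $1/\log\tau$ of the dragon kings survive at least one trough of the oscillation. Their sizes are asymptotically integer multiples of one quantum, and their number of extra bursts follows the Gauss–Kuzmin law. This is a second power law, with exponent $-2$, valid over a range that grows as a power of $N$.

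Over polynomially long times, this coexistence persists for $1/2<\alpha<2/3$. It is transient for $\alpha<1/2$ and absent for $2/3<\alpha<1$.

## 1 Introduction

Dissipative systems with slow recovery swing around their critical point instead of settling on it. This behavior is known as self-organized quasi-criticality (SOqC) [1, 2]. Its best known examples in neuroscience are networks with the depressing synapses of Levina, Herrmann and Geisel (LHG) [3, 4] and networks with dynamic neuronal gains [5].

Kinouchi, Brochini, Costa, Campos and Copelli [6] reduced several such networks to two-dimensional mean-field maps and found a weakly damped focus. Supported by simulations, they proposed that noisy oscillations, cut short by the absorbing state, generate both power law avalanches and dragon kings. Their analysis does not give the size or frequency of the dragon kings, or the values of $N$ and $\tau$ at which the two kinds of event coexist.

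Here we answer these questions for their network with LHG gains. We also find that the troughs of the oscillation form a critical branching process, so that the dragon kings have a power law of their own.

The closest earlier work is that of Mikaberidze, Plaud and D'Souza [7], who give a scaling argument for systems driven between avalanches. It predicts a dragon king threshold with mean-field exponent $2/3$, and it finds the overshoot of the control parameter by summing ignition probabilities. Our upper threshold, and the exponential variable in Theorem 2, are rigorous counterparts of those predictions. In their picture a dragon king stops on returning to the critical point, so it has no smallest size and no repeated bursts.

Several other ideas are borrowed.

- Matching a deterministic orbit to a branching process in a trough is standard for epidemic fade-out [8, 9]. Our lower threshold is the analogue of the critical community size [10].
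- Parker and Kamenev [11] studied extinction through the diffusion of the conserved quantity of an oscillation.
- Branching processes with an imposed oscillation were proposed as models of neuronal avalanches in [12].
- The generating function recursion in Lemma 4 is a usual tool for branching in a varying environment [13].

Recent rigorous work on short-term plasticity [14] concerns the infinite network at fixed parameters, where single avalanches are not visible. We know of no earlier proof of a dragon king size law in an SOqC network, and of no earlier prediction of Theorem 3.

## 2 Stochastic neurons with individual gains

We use the network of [5, 6] with unit synaptic weights, leakage parameter zero and no external input. Let $X_i[t]\in\{0,1\}$ indicate a spike of neuron $i$, and put $n_t=\sum_iX_i[t]$ and $\rho_t=n_t/N$. If $n_t\ge1$, the neurons fire independently at the next step, with

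$$P(X_i[t+1]=1\mid\text{past})=(1-X_i[t])\,\frac{\Gamma_i[t+1]\rho_t}{1+\Gamma_i[t+1]\rho_t}.\tag{1}$$

If $n_t=0$, the network is *silent* and one neuron is forced to fire at time $t+1$. The gains lie in $[0,A]$ and obey

$$\Gamma_i[t+1]=\Gamma_i[t]+\frac{A-\Gamma_i[t]}{\tau}-u\,\Gamma_i[t]X_i[t].\tag{2}$$

We fix $A>1$ and $0<u<1$, and let $N\to\infty$ with $\tau=N^{\alpha+o(1)}$. The state at time $t$ is $(X_i[t],\Gamma_i[t+1])_{i\le N}$.

### 2.1 Scaled variables

Put $L=\log N$ and $T=\sqrt{\tau/(A-1)}$, and define

$$x_t=\frac1N\sum_i\Gamma_i[t+1]-1,\qquad \kappa_t=\frac uN\sum_i\Gamma_i[t+1]^2,\qquad s=Tx,\qquad w=\kappa T^2\rho.\tag{3}$$

Thus $s$ measures the distance from criticality, and $w=1$ is the activity at which depression balances recovery. Near criticality $\kappa$ lies in $[u/4,uA^2]$ and is almost constant over one oscillation.

A state is *near-critical* if $|s|\le L^{12}$. A *cold start* is any silent state whose mean gain is at most a fixed number smaller than 1.

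An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-D})$ for every $D$. Statements about "all times" refer to $t\le N^{D_0}$, where $D_0$ is fixed but arbitrary. Limits are uniform over the stated initial conditions. Powers of $L$ are not optimized.

### 2.2 Avalanches, bursts and dragon kings

An *avalanche* is a maximal run of times with $n_t\ge1$. Its duration is $d$ and its number of spikes is $S$. A *burst* is an upcrossing of the interval $[N/\tau,2N/\tau]$ by $n_t$, and $K$ is the number of bursts in an avalanche.

For $\alpha<2/3$, a *dragon king* is an avalanche with $K\ge1$. Its natural unit of size is

$$S_*=\frac{2N}{\kappa}\sqrt{\frac{(A-1)(2-3\alpha)\log N}{\tau}},\tag{4}$$

with $\kappa$ evaluated at the start of the avalanche.

## 3 Avalanche statistics

### 3.1 A gap separates the power law from the dragon kings

**Theorem 1.** *Let $0<\alpha<2/3$.*

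*(a) After a cold start and a transient of $O(\tau)$ steps, w.o.p. the network is near-critical at all times.*

*(b) From a near-critical silent state, the next avalanche satisfies*

$$P(S>k)=(1+o(1))\sqrt{\frac{2}{\pi k}}\tag{5}$$

*whenever $k\to\infty$ and $k\le\tau/L^{25}$.*

*(c) W.o.p. this avalanche has either $K=0$ and $S\le\tau L^{20}$, or $K\ge1$ and $S\ge(1-o(1))S_*$.*

The gap runs from $N^{\alpha+o(1)}$ to $N^{1-\alpha/2+o(1)}$. Dragon kings can therefore be recognized by size alone.

### 3.2 Size of the dragon kings and shape of the oscillation

**Theorem 2.** *Let $0<\alpha<2/3$ and start from a near-critical silent state.*

*(a) With probability tending to 1, the next dragon king has $K=1$ and ends with $s\le-L^{1/5}$.*

*(b) If initially $s\le0$, its size converges in distribution:*

$$\frac{S}{S_*}\ \Longrightarrow\ \sqrt{1+\frac{\alpha}{2-3\alpha}\,\mathcal E},\tag{6}$$

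*where $\mathcal E$ is exponential with mean 1. With probability tending to 1, $s$ rises at speed $(1+o(1))/T$ to the height $(1+o(1))\kappa TS/(2N)$. It then falls to $-(1+o(1))\kappa TS/(2N)$ in $O(T)$ steps and resumes its rise.*

By (a) and the Markov property, successive dragon kings are asymptotically independent. The mean gain follows a random sawtooth with period of order $\sqrt{\tau\log N}$ and amplitude of order $\sqrt{\log N/\tau}$.

### 3.3 Repeated bursts produce a second power law

Put $\theta=\min\{\alpha/2,\ 1-3\alpha/2\}$.

**Theorem 3.** *Let $0<\alpha<2/3$ and $0<\delta<\theta$. Start from a near-critical silent state with $s\le-L^{1/5}$. Uniformly for $1\le k\le N^{\theta-\delta}$, the next dragon king satisfies*

$$P(K>k)=(1+o(1))\,\frac{2}{\log\tau}\,\log\Big(1+\frac1k\Big).\tag{7}$$

*In particular, for each $j\ge1$,*

$$P(K-1=j\mid K\ge2)\longrightarrow\log_2\Big(1+\frac1{j(j+2)}\Big).\tag{8}$$

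*For fixed $k\ge2$, conditionally on $K=k$, we have $S/S_*\to k$ in probability.*

Equation (8) is the Gauss–Kuzmin law, known from the digits of continued fractions. It does not depend on $A$, $u$ or $\alpha$.

Here is the mechanism in outline. Without noise and damping, $T\dot s=1-w$ and $T\dot w=sw$. This flow conserves

$$\Psi=n\,e^{-s^2/2-w},$$

which for a large orbit is the activity at the bottom of the trough. With noise, $\Psi$ behaves as a critical branching process whose clock advances by $e^{-s^2/2-w}$ per step, hence by $T\sqrt{2\pi}$ per trough. Such a process survives to clock time $\mathcal C$ with probability about $2\Psi/\mathcal C$.

Avalanches start at rate $1/(2\log T)$ per step. Writing $Q(s)=\int_s^\infty e^{-y^2/2}dy$, we therefore expect

$$P(K>k)\approx\frac1{\log T}\int_{-\infty}^{\infty}\frac{e^{-s^2/2}\,ds}{Q(s)+k\sqrt{2\pi}}=\frac{\log(1+1/k)}{\log T}.$$

### 3.4 Dependence on recovery time and system size

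**Theorem 4.** *Run the network from a cold start.*

*(a) If $0<\alpha<1/2$, there is $c>0$ such that w.o.p. $|s_t|+|w_t-1|\le N^{-c}$ at all times $t\ge N^6$. In particular, the network is not silent at any of these times.*

*(b) If $1/2<\alpha<2/3$, w.o.p. every avalanche starting after the transient has $d\le N^{1-\alpha+o(1)}$ and $K\le N^{\theta+o(1)}$. Fix $D\ge1$ and consider the first $N^D$ dragon kings. The empirical law of $S/S_*$ converges in probability to (6). For each sequence $k$ allowed in Theorem 3, the fraction with $K>k$ satisfies (7) in probability.*

*(c) If $2/3<\alpha<1$, then after $O(\tau)$ steps, w.o.p. $x_t=-N^{\alpha-1+o(1)}$ at all times and every avalanche has $S\le N^{2-2\alpha+o(1)}$. W.o.p. the law of each such avalanche, given the past, satisfies (5) for $1\ll k\le N^{2-2\alpha-\delta}$, for any fixed $\delta>0$.*

Part (b) shows that the exponent $\theta$ in Theorem 3 is sharp in that regime. In (c), the power law reaches the scale of the largest avalanches, so there is no separate population of giant events.

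## 4 Discussion and Conclusion

The mechanism proposed in [6] is correct for this network, and it fixes the structure of the size distribution. There is a $-3/2$ power law, then a gap, then a bump with a sharp left edge at $S_*$. On top of this bump sit narrow peaks at $2S_*,3S_*,\dots$, whose weights decay as $k^{-2}$.

The oscillation does not destroy criticality. Over a full cycle, depression cancels recovery so accurately that the expected activity is the same in consecutive troughs. This gives a prediction without free parameters: among dragon kings with several bursts, about $41.5\%$ have two and $17.0\%$ have three.

The expansion parameter in Theorems 2 and 3 is logarithmic, so small networks may show large corrections. We have not treated the boundary cases $\alpha=1/2$ and $\alpha=2/3$, or found the long-time value of $\kappa$. The one-parameter gain rule and the cellular automaton of [6] are also outside our theorems.

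## Methods

All results are proved in the Supplementary Information, and none relies on simulation. Besides optional stopping, we use three standard facts.

- **Freedman's inequality** [15]. A martingale started at 0, with increments bounded by $b$ and total conditional variance at most $v$, exceeds $y$ in absolute value with probability at most $2e^{-y^2/(2v+2by)}$.
- **The Paley–Zygmund inequality.** For $Z\ge0$, $P(Z\ge EZ/2)\ge(EZ)^2/(4EZ^2)$.
- **The continuity theorem** [16, XIII.1]. If the Laplace transforms of measures on $[0,\infty)$ converge on $(0,\infty)$ to a finite limit, the measures converge vaguely to the measure with that transform.

## Supplementary Information

### Conventions

We write $\tilde O(a)$ for $O(aL^C)$. A quantity is *negligible* if it is $O(N^{-D})$ for every $D$. We write $a\simeq b$ if $a=(1+o(1))b$ plus a negligible term.

A prime denotes the next step and $\Delta$ an increment. Expectations of these are conditional on the present state.

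Every process is stopped at the first failure of an estimate that holds w.o.p. Our test functions and time horizons are polynomially bounded wherever this is used, so the effect on expectations is negligible.

Unless stated otherwise, $\alpha<2/3$. Define

$$n_*=\frac{N}{\kappa T^2},\quad M=\frac N{T^3},\quad U=\frac{s^2}2+w,\quad\Psi=ne^{-U},\quad h=U-\log w=\log\frac{n_*}{\Psi},$$

$$\eta_1=T^{-2}+N^{-1/2},\qquad\eta=T^{-2}+T^2/N,\qquad f(z)=1-e^{-z}.$$

Then $w=n/n_*$, $M=N^{1-3\alpha/2+o(1)}$, $\eta_1\le2\eta$ and $T\eta=N^{-\theta+o(1)}$. In the region $\mathcal G=\{U\le L^{25}\}$ we have $\kappa\asymp1$, $x=\tilde O(1/T)$ and $\rho=\tilde O(T^{-2})$.

### One step of the network

Write $\gamma_i=\Gamma_i[t+1]$, $\xi_i=X_i[t+1]$ and $\zeta=n'-En'$. Equation (2) gives

$$\Delta x=\frac{A-1-x}{\tau}-\frac uN\sum_i\gamma_i\xi_i.\tag{9}$$

For $n\ge1$, $|x|\le1/2$ and small $\rho$, equation (1) gives, for $0\le\lambda\le\infty$,

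$$En'=n(1+x+O(\rho)),\qquad-\log Ee^{-\lambda n'}=f(\lambda)\,n(1+x+O(\rho)).\tag{10}$$

By Freedman's inequality, the sums $\sum_i\gamma_i^j(\xi_i-E\xi_i)$, for $j=0,1,2$, are w.o.p. at most $L^2\sqrt n$ in absolute value. In $\mathcal G$ we have $E\zeta^2=(1+o(1))n$ and $E\zeta^4=O(n^2)$. The Paley–Zygmund inequality then gives

$$P(|n'-n|\ge\sqrt n/2)\ge c.\tag{11}$$

**Lemma 1.** *From a state in $\mathcal G$ with $n\ge1$, w.o.p. $\Delta\kappa=\tilde O(T^{-2})$ and*

$$\Delta s=\frac{1-w}{T}+\tilde O(\eta_1),\qquad\Delta U=x+\frac{\zeta}{n_*}+\tilde O(\eta_1),\tag{12}$$

$$\Delta\Psi=e^{-U}(e^{-x}-w)\,\zeta+\tilde O(\eta\Psi).\tag{13}$$

*For $n=0$, the bound on $\Delta\kappa$ holds, and (12) holds with $\zeta=0$ and $\eta$ in place of $\eta_1$.*

*Proof.* By (2), $\Delta\kappa=O(1/\tau+\rho')$. The last term of (9) equals $w/T^2+\tilde O(T^{-4}+\sqrt n/N)$, and $T\sqrt n/N=\tilde O(N^{-1/2})$. This gives $\Delta s$.

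Next, $\Delta w=wx+\zeta/n_*+\tilde O(T^{-2})$. In $\Delta U=s\Delta s+(\Delta s)^2/2+\Delta w$, the terms $-sw/T$ and $wx$ cancel, which gives (12). Finally,

$$\Psi'/\Psi=\big(1+x+\zeta/n+\tilde O(\eta)\big)\exp\big(-x-\zeta/n_*+\tilde O(\eta)\big).$$

Since $x^2$, $\zeta^2/n_*^2$ and $\zeta^2/(nn_*)$ are $\tilde O(\eta)$, expanding gives (13). For $n=0$, use $n'=1$. ∎

### The network stays near the critical point

Put $m=TL^7$. Sums over $[a,b]$ run over $a\le t<b$.

**Lemma 2.** *If $U_0=O(L^{24})$, then w.o.p. the following hold for all times $a<b$.*

- *(R1) If $b-a\le TL^{12}$, then $U_b-U_a=\sum x_t+o(1)$.*
- *(R2) If $b-a\le TL^2$ and $n_t\ge m$ for $a\le t<b$, then $\log(n_b/n_a)=\sum x_t+o(1)$. Hence $h_b=h_a+o(1)$.*
- *(R3) The conditions $s\ge1$ and $n<2m$ never hold together for $TL^{11}$ consecutive steps.*
- *(R4) $\sqrt{U_b}\le\sqrt{U_0}+3L^{11}$.*

*Proof.* We prove (R1)–(R3) up to the exit from $\mathcal G$. Then (R4) shows that no exit occurs.

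For (R1), sum (12). The errors total $\tilde O(T\eta)$, and Freedman's inequality bounds the martingale part by $\tilde O(M^{-1/2})$.

For (R2), use $\Delta\log n=x+\zeta/n+O(L^4/m)+\tilde O(T^{-2})$. The errors total $O(1/L)$. The martingale has variance $O(L^{-5})$ and increments $\tilde O(T^{-1/2})$, so it is w.o.p. at most $1/L$.

For (R3), let $\phi(n)=(n+1)\log(n+1)$. If $s\ge1$, then $En'\ge n$, so convexity and (11) give $E\Delta\phi\ge c$. This also holds at $n=0$. The mean time until one of the two conditions fails is therefore $O(mL)=O(TL^8)$. Apply Markov's inequality to $L^2$ successive blocks of $TL^9$ steps.

Suppose (R4) first fails at $b$. Let $a$ be the last earlier time with $U\le5$, or $a=0$ if there is none. Between $a$ and $b$, the condition $|s|\le2$ forces $w\ge3$, and so $\Delta s\le-1/T$. This interval therefore consists of three successive parts, each possibly empty: one with $s\ge1$, one of $O(T)$ steps with $|s|<1$, and one with $s\le-1$.

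In the first part, (R3) allows at most $TL^{11}$ steps before $n\ge2m$. Since $\Delta s\le2/T$, these steps contribute at most $L^{11}(\sqrt{2U_a}+3L^{11})$ to $\sum x_t$. Afterwards (R2) keeps $n\ge m$. Since $n\le N$, the rest of this part lasts at most $2TL$ steps and contributes at most $L+1$.

By (R1), the second part raises $U$ by $O(1)$. Applying (R1) to blocks of $T$ steps shows that the third raises it by at most $o(1)$. Thus

$$U_b\le U_a+L^{11}\big(\sqrt{2U_a}+3L^{11}\big)+O(L).$$

Since $U_a\le\max(U_0,5)$, this contradicts the choice of $b$. ∎

Except for cold starts, all starting states below have $U=O(L^{24})$. Then $s=O(L^{12})$ throughout.

### The transient and the first power law

The two estimates of this subsection hold for every $\alpha<1$.

Suppose $x\le-a$, with $a$ small, and $n\ge1$. Then

$$Ee^{an'}\le\exp\{(e^a-1)(1-a)n\}\le\exp\{(a-a^2/2)n\}.$$

So $\exp(an_t+\frac{a^2}2\sum_{i<t}n_i)$ is a supermartingale within an avalanche. W.o.p., in every avalanche and until $x$ first exceeds $-a$,

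$$n_t\le L^2/a,\qquad\sum_{i<t}n_i\le2L^2/a^2.\tag{14}$$

**Proof of Theorem 1(a).** Take $a=\max(1/T,\ L^3\tau/N)$. Until $x$ exceeds $-a$, (14) gives $n\le N/(L\tau)$, so (9) gives $\Delta x\ge(A-1)/(2\tau)$. This stage lasts $O(\tau)$ steps and contains no burst. For $\alpha<2/3$ we have $a=1/T$, and the stage ends with $U\le1$. Now apply (R4). ∎

**Proof of Theorem 1(b).** Suppose that w.o.p. $|x|+\rho\le\delta_0$ during the avalanche, and that $1\ll k\le N$ with $k\delta_0^2\to0$. We prove (5) under these assumptions. By (R4), they hold here with $\delta_0=O(L^{12}/T)$.

Fix $z>0$, put $\lambda=z/k$, and consider $Z_t=\exp(-\lambda\sum_{i<t}n_i-\mu n_t)$. By (10),

$$EZ'/Z=\exp\{n[\mu^2/2-\lambda+O(\mu^3+\mu\delta_0)]\}.$$

Thus $Z$ is a submartingale for $\mu=(1+\varepsilon)\sqrt{2\lambda}$ and a supermartingale for $\mu=(1-\varepsilon)\sqrt{2\lambda}$.

Stop at silence or after $L^2/\lambda$ steps. In the second case both $Z$ and $e^{-\lambda S}$ are negligible. Hence $1-Ee^{-\lambda S}\sim\sqrt{2\lambda}$, that is,

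$$\int_0^\infty e^{-zy}\sqrt k\,P(S>ky)\,dy\to\sqrt{2/z}.$$

The continuity theorem and monotonicity in $y$ give $\sqrt k\,P(S>ky)\to\sqrt{2/(\pi y)}$. ∎

### Waves and quiet phases

Put $\omega=L^{-30}$. A *wave* begins when $w\ge2\omega$ and ends at the next time with $w\le\omega$. The remaining times form *quiet phases*, which may contain many avalanches. In a quiet phase, (12) gives

$$\Delta s=(1+O(\omega))/T.\tag{15}$$

A quiet phase therefore lasts $O(TL^{12})$ steps. It contains $o(Tn_*)$ spikes and no burst.

We need one more observation. *If $y\ge2m$ and $n$ rises from $n_a\le y$ to $n_b\ge3y/2$ in a quiet phase, then $s_b>0$.*

To see this, take $a$ to be the last time before $b$ with $n\le y$, so that $n\ge m$ on $[a,b]$. If $s_b\le0$, then $x\le0$ on $[a,b]$. For $b-a\le TL^2$ this contradicts (R2). Otherwise the first $TL^2$ steps have $\sum x_t\le-L^4/3$, and (R2) contradicts the choice of $a$.

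In particular, every wave that follows a state with $w\le\omega$ begins with $s>0$.

**Lemma 3.** *Fix $\delta>0$. From a state with $w>\omega$ and $h\ge\delta L$, w.o.p. we reach $w\le\omega$ within $O(T)$ steps, while $h$ changes by $o(1)$.*

*Suppose this state begins a wave and has $s>0$; we call such a wave* full. *Then $s$ goes from $(1+o(1))\sqrt{2h}$ to $-(1+o(1))\sqrt{2h}$. The wave contains exactly one burst and $(2+o(1))\sqrt{2h}\,Tn_*$ spikes, and over it $\sum e^{-U_t}=o(T)$.*

*Proof.* For up to $TL^2$ steps with $w>\omega$, (R2) keeps $h$ constant up to $o(1)$. Since $|\log w|=O(\log L)$, we have $s^2/2+w=(1+o(1))h$. Thus $|s|+w\ge\sqrt h$, and $s$ decreases whenever $|s|\le1$. So $s$ changes sign at most once.

While $s>0$, (R2) and (12) show that $\log w-s$ increases at rate at least $(\sqrt h-1)/T$, up to a total error $o(1)$. While $s\le0$, the same holds for $-\log w-s$. Both quantities are $O(\sqrt h)$, which proves the time bound.

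By (R2) and up to a factor $1+o(1)$, $n$ increases while $s>0$ and decreases afterwards. A full wave must therefore pass through the sign change, where $w\sim h$, and it has exactly one burst.

Summing (12) over the wave gives $\sum w_t/T=(2+o(1))\sqrt{2h}+O(1)$, which is the spike count. Finally, $e^{-U}=e^{-h}/w=o(1)$. ∎

**Proof of Theorem 1(c).** If $n$ stays below $4m$, the avalanche lies in a quiet phase. Then $K=0$ and $S=O(T^2L^{19})$.

Otherwise, at the first time with $n\ge4m$, we have $s>0$ and $h\ge-\log w\ge\log M-O(\log L)$. By (15) and (R2), a wave begins within $2T\sqrt L$ steps, with the same $h$ up to $o(1)$. This wave is full. Since $S_*\sim2\sqrt{2\log M}\,Tn_*$, Lemma 3 finishes the proof. ∎

Thus, w.o.p., an avalanche is a dragon king exactly when it contains a wave.

### Survival through one trough

Start with $n\ge1$ and $w\le\omega$. Let $\hat d$ be the time to silence if silence precedes the next wave. Otherwise put $\hat d=\infty$, and let $\Psi_{\rm w}$ be the value of $\Psi$ when that wave begins.

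**Lemma 4.** *For $1\ll t_1\le TL^{13}$ and $r\ge0$,*

$$P(\hat d>t_1)\simeq f\Big(\frac{2\Psi}{T[Q(s)-Q(s+t_1/T)]}\Big),\tag{16}$$

$$E\big[f(\Psi_{\rm w}/r);\ \hat d=\infty\big]\simeq f\Big(\frac{\Psi}{r+TQ(s)/2}\Big).\tag{17}$$

*For $r=0$, the left side of (17) means $P(\hat d=\infty)$.*

*Proof.* Put $\hat s_t=s+t/T$ and $v_t^\pm=\exp\{(\hat s_t\pm C\omega L^{12})/T\}$. By (15), these numbers bound the factor $1+x+O(\rho)$ in (10) until silence or a wave.

Given $\lambda_{t_1}\in(0,\infty]$, define backwards $\lambda_t=v_tf(\lambda_{t+1})$. Then $f(\lambda_tn_t)$, stopped at silence or a wave, is a supermartingale for $v^+$ and a submartingale for $v^-$.

For either sign, $\Pi_t=\prod_{i<t}v_i=(1+o(1))e^{(\hat s_t^2-s^2)/2}$. We also have

$$0\le\frac1{f(\lambda)}-\frac1\lambda-\frac12\le C\min(\lambda,1).$$

Iterating the recursion gives

$$\frac1{\lambda_t\Pi_t}=\frac1{\lambda_{t_1}\Pi_{t_1}}+\sum_{i=t+1}^{t_1}\frac{1/2+O(\min(\lambda_i,1))}{\Pi_i},$$

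with nonnegative error terms. Hence $\lambda_i\le C/\min(t_1-i,\ T/L^{13})$. Since $\Pi_{i+1}/\Pi_i\to1$, the error terms form a vanishing fraction of the sum when $t_1-t\to\infty$.

Choose $1/(\lambda_{t_1}\Pi_{t_1})=re^{s^2/2}$. Then, for $t_1-t\to\infty$,

$$\lambda_t=\frac{(1+o(1))\,e^{-\hat s_t^2/2}}{r+\frac T2[Q(\hat s_t)-Q(\hat s_{t_1})]}.$$

For (16), take $r=0$, so that $f(\lambda_{t_1}n_{t_1})$ is the indicator of survival. If a wave begins earlier, then $s_t>0$, so $\lambda_t\ge c/T$ and $\lambda_tn_t\ge c\omega M\to\infty$. Optional stopping gives (16).

For (17), take $t_1=TL^{13}$. Silence or a wave occurs by time $O(TL^{12})$, so the term $Q(\hat s_{t_1})$ can be dropped. At the start of a wave, $\Psi_{\rm w}/(TQ(\hat s_t))\ge c\omega M$. Hence $f(\lambda_tn_t)=(1+o(1))f(\Psi_{\rm w}/r)$, and optional stopping gives (17). ∎

Comparing (17) at $r=0$ and at $r=o(TQ(s))$ shows that, for such $r$,

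$$P(\Psi_{\rm w}\le r,\ \hat d=\infty)=o\big(P(\hat d=\infty)\big)+\text{negligible}.\tag{18}$$

### Survival through many troughs

**Lemma 5.** *Fix $0<\delta<\theta/3$. Start with $n\ge1$, $w\le\omega$ and $\Psi\le TN^{\theta-3\delta}$, and let $K$ count the bursts before silence. For $1\le k\le N^{\theta-3\delta}$,*

$$P(K>k)\simeq f\Big(\frac{2\Psi}{T[Q(s)+k\sqrt{2\pi}]}\Big).\tag{19}$$

*Also, for $y\ge T$,*

$$P\big(\Psi_t\ge y\text{ for some }t\le TN^{\theta-\delta}\text{ before silence}\big)\le C\Psi/y+\text{negligible}.\tag{20}$$

*Proof.* **Step 1: a drift estimate.** Let $R_t\ge cT$ satisfy $R'=R-\beta e^{-U}$, where $\beta\in[0,1]$ is determined by the past. Put $\lambda=e^{-U}/R=O(1/T)$ and $z=\Psi/R=\lambda n$. By (13),

$$z'=\frac{z+\lambda(e^{-x}-w)\zeta+\tilde O(\eta z)}{1-\beta\lambda}.$$

Suppose $z\le L^2$. Then $\Delta z=o(1)$ w.o.p. Using $\lambda w=z/n_*=\tilde O(\eta)$, we find

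$$E\Delta z=(\beta+o(1))\lambda z+\tilde O(\eta z),\qquad E(\Delta z)^2=(1+o(1))\lambda z+\tilde O(\eta z).$$

Taylor's formula and $ze^{-z}\le f(z)$ give

$$E\Delta f(z)=\big(\beta-\tfrac12+o(1)\big)\lambda ze^{-z}+\tilde O(\eta)f(z)+\text{negligible}.\tag{21}$$

If $z>L^2$, then $n\ge cTL^2$ and $z'\ge z/2$ w.o.p. So $\Delta f(z)$ is negligible and (21) still holds.

Over $TN^{\theta-\delta}$ steps, the term $\tilde O(\eta)$ accumulates to a factor $1+o(1)$. Taking $\beta=0$ and $R=y$ proves (20).

**Step 2: the clock.** Put

$$\Psi_{\max}=TN^{\theta-2\delta},\qquad R_*=\tfrac T2\sqrt{2\pi},\qquad\bar R=\tfrac T2\big[Q(s)+k\sqrt{2\pi}\big].$$

Let $\sigma$ be the first of three times: silence, the end of wave $k$, and the first time with $\Psi\ge\Psi_{\max}$. Before $\sigma$ we have $h\ge\delta L$. So all waves are full and $\sigma=\tilde O(kT)$.

Let $\mathcal C_t=\sum_{i<t}e^{-U_i}$. By (15) and Lemma 3, the first quiet phase adds $T(Q(s)+o(1))$ to this clock. Each later one adds $T(\sqrt{2\pi}+o(1))$, and each wave adds $o(T)$. Thus

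$$\mathcal C_\sigma\le2(\bar R-R_*)+o(\bar R),$$

with equality if $\sigma$ is the end of wave $k$. In that case $s_\sigma\le-c\sqrt L$. By (17), another wave then follows before silence with conditional probability $\simeq f(\Psi_\sigma/R_*)$.

**Step 3: upper bound.** For small fixed $\varepsilon>0$, take

$$R_t=\max\big\{(1-3\varepsilon)\bar R-(\tfrac12-\varepsilon)\mathcal C_t,\ (1-3\varepsilon)R_*\big\}.$$

Here $\beta\le\frac12-\varepsilon$, so (21) gives $Ef(z_\sigma)\le(1+o(1))f(z_0)$, up to a negligible term. At the end of wave $k$ we have $R_\sigma\le R_*$. On reaching $\Psi_{\max}$ we have $f(z_\sigma)=1-o(1)$. Hence, up to negligible terms,

$$P(K>k)\le(1+o(1))Ef(z_\sigma)\le(1+O(\varepsilon))f(\Psi/\bar R).$$

**Step 4: lower bound.** Take $R_t=(1+3\varepsilon)\bar R-(\frac12+\varepsilon)\mathcal C_t$. Then $R_t\ge R_*$ up to $\sigma$, and (21) gives $Ef(z_\sigma)\ge(1-O(\varepsilon))f(\Psi/\bar R)$, up to a negligible term.

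By (20), the probability of reaching $\Psi_{\max}$ by the start of wave $k+1$ is $o(f(\Psi/\bar R))$, again up to a negligible term. Outside this event, wave $k+1$ is full if it occurs, and so it contains a burst. Step 2 now gives the lower bound. Let $\varepsilon\to0$. ∎

### Ignition of a dragon king

Start from a near-critical silent state. Number the avalanches $j=1,2,\dots$, and let $J$ be the first one with a wave. In this subsection, $s_j$ is the value of $s$ at the first step of avalanche $j$. At that step $\Psi=(1+o(1))e^{-s_j^2/2}$. All sums run over $j\le J$.

Put $\ell_j=\min(\hat d_j+1,T)$ and $s_+=\max(s,0)$. By (16),

- $P(\hat d>t)=(2+o(1))/t$ for $1\ll t\le T/L^{13}$;
- $P(\hat d>t)\le C/t+Cs_+/T$ for $t\le T$.

For an avalanche starting at $s$, it follows that

$$E\ell=(2+o(1))\log T+O(s_+),\qquad E\ell\ge\log T,\qquad E\ell^2\le CT(1+s_+).\tag{22}$$

By (15), $d_j+1=(1+o(1))T(s_{j+1}-s_j)$ for $j<J$. So the $\ell_j$ with $s_j$ in a unit interval $I$ sum to $O(T)$. Taking expectations gives

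$$E\#\{j:s_j\in I\}\le CT/L.\tag{23}$$

By (17), the conditional probability that avalanche $j$ has a wave is

$$p_j\simeq\frac{2e^{-s_j^2/2}}{TQ(s_j)}.\tag{24}$$

Finally, (16) and (17) give, up to negligible terms,

$$\begin{aligned}P(\hat d>T-1)&\le Ce^{s/2}/T&&(s\le0),\\ P(T-1<\hat d<\infty)&\le C/T+o(s/T)&&(s\ge0).\end{aligned}\tag{25}$$

**Proof of Theorem 2.** By (23) and (24), $P(s_J\le L^{1/4})=O(L^{-1/2})$.

For an avalanche starting at $s\ge0$, apply (18) with $r=TQ(s)/L$ and (17) with $r=LTQ(s)$. Given that it has a wave, $\Psi_{\rm w}$ lies between these two values with probability $1-o(1)$. Since $E\sum p_j\le1$, the same holds for avalanche $J$. With probability $1-o(1)$, its first wave therefore has

$$h=\log M+s_J^2/2+O(\log L).\tag{26}$$

This wave ends with $\Psi\le Te^{-\sqrt L/3}$ and $s\le-c\sqrt L$. Apply (16) there, choosing $t_1$ so that $s+t_1/T=-L^{1/5}-1+O(1/T)$. The bracket in (16) is at least $e^{-L^{2/5}}$, so silence comes first with probability $1-o(1)$. This proves (a).

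For (b), fix $y>0$, and put $\bar s=\sqrt{2y\log T}$ and $\Lambda=\sum_{s_j\le\bar s}p_j$. Consider the martingale $\sum_{s_j\le\bar s}p_j(\ell_j-E[\ell_j\mid\text{past}])$. By (22) and (24), its variance is at most

$$C\,\frac{\sqrt L}{T}\cdot T\sqrt L\cdot E\Lambda=O(L).$$

Hence

$$\sum_{s_j\le\bar s}p_j\ell_j=2\Lambda\log T+o_P(L).$$

By (23) and (25), with probability $1-o(1)$ no avalanche $j<J$ with $s_j\le\bar s$ lasts more than $T-1$ steps. The left side is then a Riemann sum of mesh at most 2 for the increasing function $2e^{-s^2/2}/Q(s)$.

A primitive of this function is $-2\log Q(s)=s_+^2+O(\log(2+s_+))$, and the initial $s$ is nonpositive. Therefore

$$\Lambda=\frac{\min(s_J,\bar s)_+^2}{2\log T}+o_P(1).$$

The total hazard $\sum_{j\le J}p_j$ converges in law to $\mathcal E$. To see this, stop the martingale $1_{\{J>j\}}/\prod_{i\le j}(1-p_i)$ when the hazard passes a given level, and use $\max p_j\to0$.

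This total is at least $\Lambda$, with equality when $s_J\le\bar s$. It follows that $P(s_J>\bar s)\to e^{-y}$. Equation (26) now gives

$$2h/L\ \Longrightarrow\ 2-3\alpha+\alpha\mathcal E.$$

Part (a), Lemma 3 and (15) give (6) and the shape of the oscillation. ∎

**Proof of Theorem 3.** Fix $B$ and an interval $I\subset[-B,B]$. Call avalanche $j$ *long* in either of two cases:

- $s_j<-B-2$ and $\hat d_j>T-1$;
- $-B-2\le s_j\le B$ and $\hat d_j>T/\sqrt L$.

By (23), (25) and the bound before (22), the expected number of long avalanches is $O(L^{-1/2})$.

If there is none, the points $s_j$ cross $I$ with gaps $o(1)$, so $\sum_{s_j\in I}\ell_j=(|I|+o(1))T$. This sum is always $O(T)$. Taking expectations and using (22), we obtain

$$E\#\{j:s_j\in I\}=(1+o(1))\frac{T|I|}{2\log T}.$$

Lemma 5, with $\delta/3$ in place of $\delta$, gives

$$P(K>k)\simeq E\sum_j\frac{2e^{-s_j^2/2}}{T[Q(s_j)+k\sqrt{2\pi}]}.$$

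After multiplication by $kT$, the summands are equicontinuous in $s_j$ and bounded by $e^{-s_j^2/2}$. By (23), the terms with $|s_j|>B$ contribute a fraction that tends to zero as $B\to\infty$. Thus, uniformly in $k$,

$$P(K>k)=\frac{1+o(1)}{\log T}\int_{-\infty}^\infty\frac{e^{-s^2/2}\,ds}{Q(s)+k\sqrt{2\pi}}=\frac{1+o(1)}{\log T}\,\log\frac{k+1}{k}.$$

This is (7), and taking differences gives (8).

Now fix $k\ge2$, so that $P(K=k)\asymp1/L$, and fix a small $\varepsilon>0$. Each of the following events has probability $o(1/L)$.

- One of the first $k$ waves begins with $\Psi>TN^\varepsilon$. This follows from (20) and (23).
- The first wave begins with $\Psi<TN^{-\varepsilon}$ and a second wave follows. This follows from (17).
- Wave $i$, for some $2\le i\le k$, begins with $\Psi<TN^{-\varepsilon}$. Outside the first event, this follows from (18) at the end of wave $i-1$, together with (7).

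So, given $K=k$, all $k$ waves have $h=\log M+O(\varepsilon L)$ with probability $1-o(1)$. By Lemma 3, each has $(1+O(\varepsilon))S_*$ spikes. The quiet phases contribute $o(S_*)$. ∎

### Persistent coexistence for $1/2<\alpha<2/3$

**Proof of Theorem 4(b).** Here $\eta_1$ is smaller than $1/n_*$ by a power of $N$. For a state in $\mathcal G$ with $n\ge1$, convexity and (10)–(12) give

$$E\Delta[U-\log(n+1)]\ge\frac{x}{n+1}+\frac cn-\tilde O(\eta_1)\ge\frac{c'}{L^{25}n_*}.$$

The function $U-\log(n+1)$ is $O(L^{25})$ in $\mathcal G$. So the mean time to silence or exit from $\mathcal G$ is $\tilde O(N/\tau)$. Repeating Markov's inequality $L^2$ times, and using (R4), gives $d=\tilde O(N/\tau)$ w.o.p. By (R2), a burst takes at least $T/L^{13}$ steps, so $K=\tilde O(M)$.

The first $N^D$ dragon kings thus occur in polynomial time. By Theorems 1(a) and 2(a), all but a fraction $o_P(1)$ of them end in states to which Theorems 2(b) and 3 apply. From the remaining near-critical states, (19) and (23) still give $P(K>k)\le C/(kL)$.

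Subtract from each indicator its conditional probability given the past. For the events $K>k$, the resulting martingale has variance $O(N^D/(kL))$, and $N^D/(kL)\to\infty$. Chebyshev's inequality gives the claimed frequency. The same argument applies to the events $S/S_*\le y$. ∎

### Damping of the oscillation for $\alpha<1/2$

**Proof of Theorem 4(a).** Fix a sufficiently small $\delta>0$.

**Step 1: a Lyapunov function.** Consider times with $n\ge cTN^\delta$. Write $\doteq$ for equality w.o.p. up to $O(N^{-c}T^{-2})$. Terms of order $\tilde O(N^{-1/2}+1/n_*+1/(Tn))$ are within this error.

Let $g_j=N^{-1}\sum_i\gamma_i^j$. By concentration at the previous step, the neurons that have just fired have mean gain $(1-u)g_2+O(N^{-c})$. Keeping one more order in (1) and (2) gives

$$\frac{n'}n\doteq1+\frac sT+\frac\zeta n-(2-u)g_2\rho,\qquad\Delta g_2\doteq\frac{2(A-g_2)}\tau-u(2-u)g_3\rho.$$

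Since $\kappa=ug_2$, these relations and (9) yield

$$\frac{w'}w\doteq1+\frac sT+\frac\zeta n+\frac{q_1-q_2w}{T^2},\qquad\Delta s\doteq\frac{1-w}T-\frac{s}{(A-1)T^2},$$

where

$$q_1=\frac{2(A-g_2)}{(A-1)g_2},\qquad q_2=(2-u)\Big(\frac1u+\frac{g_3}{g_2^2}\Big).$$

Both coefficients are bounded and change by $\tilde O(T^{-2})$ per step. Since $g_1g_3\ge g_2^2$, $g_1\to1$ and $u<1$, we have $q_2\ge2$ for large $N$.

Below, $\chi$ denotes $\zeta$ multiplied by a coefficient that is determined by the present state and is $\tilde O(1/n)$. Expanding $e^{-\Delta h}=(w'/w)e^{-\Delta U}$ gives $e^{-\Delta h}\doteq1+\chi+F/T^2$, with

$$F=\Big(\frac1{A-1}-\frac12\Big)s^2+\Big(q_2-\frac12\Big)(w-1)^2+(q_1-q_2)(1-w).$$

Let $\mathcal D=(1-w)\partial_s+sw\,\partial_w$. Then

$$\mathcal Ds=1-w,\qquad\mathcal D\big[s(w-1)+\tfrac{s^3}3\big]=s^2-(w-1)^2,\qquad\mathcal D[s\log w]=s^2-(w-1)\log w.$$

Define $H=h+G/T$, where

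$$G=(q_1-q_2)s-\big(q_2-\tfrac12\big)\big[s(w-1)+\tfrac{s^3}3\big]+\tfrac12s\log w.$$

Thus $H=h+\tilde O(1/T)$. Taylor's formula gives $\Delta G/T\doteq\mathcal DG/T^2+\chi/T$, and so

$$e^{-\Delta H}\doteq1+\chi+\frac{F-\mathcal DG}{T^2}.\tag{27}$$

The drift has a definite sign:

$$F-\mathcal DG=\Big(q_2-\frac32+\frac1{A-1}\Big)s^2+\frac12(w-1)\log w\ \ge\ \frac{h-1}2.$$

Here we used $w\log w\ge w-1$.

**Step 2: small orbits contract.** Put $h_1=\log(N/T^4)-2\delta L$, which tends to infinity. If $h\le h_1+1$, then $n\ge n_*e^{-h}\ge cT^2N^{2\delta}$. Hence $\chi=\tilde O(N^{-\delta}/T)$, and (27) gives

$$H'-1\le\Big(1-\frac1{2T^2}\Big)(H-1)-\chi+O(N^{-c}T^{-2}).$$

Iterate this inequality from a state with $h\le h_1$. By Freedman's inequality, the discounted sums of the $\chi$ are w.o.p. $\tilde O(N^{-\delta})$. So $h$ stays below $h_1+1$, and $h-1\le N^{-c}$ from $T^2L^2$ steps onward.

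Since $h-1=s^2/2+(w-1-\log w)$, this is the required conclusion. It remains to show that the network reaches $h\le h_1$.

**Step 3: reaching a small orbit.** Put $h_2=\log M-\delta L$, and call a state *deep* if $h\le h_2-1$.

For $h_1\le h\le h_2$, (27) gives $Ee^{-H'}\ge(1+T^{-2})e^{-H}$. Start from a deep state in this band. By optional stopping, the mean exit time is $O(T^2e^{h_2-h_1})\le N$. The exit is through $h_1$ with probability at least $ce^{h_1-h_2}\ge N^{-1/2}$. So any deep state leads to $h\le h_1$ within $N^2$ steps with probability at least $N^{-1/2}/2$.

A state that is not deep has $\Psi\le TN^{2\delta}$, and by Lemma 3 it soon leads to $w\le\omega$. From a state with these two properties, (19) shows that more than $LN^{2\delta}$ further bursts have probability $o(1)$. By iteration, w.o.p. no avalanche has $N^{3\delta}$ consecutive bursts without visiting a deep state.

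Thus the network becomes deep or silent within $\tilde O(TN^{3\delta})$ steps. From silence, Theorems 2(a) and 3 show that the second dragon king has $K>N^{3\delta}$ with probability at least $N^{-4\delta}$. In that case it visits a deep state.

Each block of $N^3$ steps therefore reaches $h\le h_1$ with conditional probability at least $1/N$. W.o.p. one of the first $N^2$ blocks succeeds, and Step 2 applies. ∎

### Subcritical behavior for $2/3<\alpha<1$

**Proof of Theorem 4(c).** Put $a_1=L^3\tau/N$ and $a_2=\tau/(NL^2)$, so that $Na_2^3\ge N^c$.

As long as $x\le-a_2$, (14) gives $S=O(L^2/a_2^2)$ and $\rho=o(a_2)$. The bound $En'\le(1-a_2)n$ gives $d\le L^2/a_2$ w.o.p. By (9), during one avalanche and its silent step, $x$ moves by at most

$$b=\frac{CL^2}{Na_2^2}\le N^{-c'}a_2.$$

An avalanche starting below $-2a_1$ stays below $-a_1$. It therefore raises $x$ at every step, as in the proof of Theorem 1(a). So $x$ passes $-2a_1$ in $O(\tau)$ steps and afterwards stays above $-3a_1$.

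Now consider an avalanche starting with $-4a_2\le x\le-2a_2$, and let $Y$ be the change in $x$ up to the start of the next one. We compare depression with recovery.

- **Depression.** Throughout the avalanche $En'\ge(1-6a_2)n$, so optional stopping gives $ES\ge1/(7a_2)$. The expected total depression in (9) is thus at least $c/(Na_2)$.
- **Recovery.** The recursion of Lemma 4, with $v_t=1$, gives $P(d>t)\le C/t$. Hence $Ed=O(L)$, and the expected total recovery is $O(L/\tau)=O(1/(LNa_2))$.

It follows that $EY\le-E|Y|/2$. Since $|Y|\le b$, we obtain $Ee^{Y/(2b)}\le1$.

By optional stopping, a passage from $-3a_2$ to $-2a_2$ before a return to $-4a_2$ has probability at most $e^{-ca_2/b}$, which is negligible. Hence w.o.p. $-3a_1\le x\le-a_2$ at all times after the transient.

This proves the claims on $x$ and $S$. The proof of Theorem 1(b), with $\delta_0=O(a_1)$, gives the power law. ∎
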